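# Input Norms Matter: Sharp Limits of Regularized Overparametrized Networks off the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit sphere, a wide ReLU network trained by $\ell_2$-regularized gradient descent (GD) learns the unit ball of the neural tangent kernel (NTK) space at the minimax rate $n^{-d/(2d-1)}$. We determine how far the sphere assumption can be relaxed. Keep the input directions uniform, and let the input norms be at least one with a bounded $p$-th moment, $p>2$. The network keeps its rate if and only if $p\ge 4-2/d$. Below this threshold it is polynomially worse than minimax, although the NTK eigenvalues decay as before and training and test inputs have the same law. On one fixed problem, even an oracle choice of penalty and stopping time cannot close the gap. We also find the minimax rate for every $p>2$, and attain it by reading a single GD trajectory at a time that depends on the norm of the test input. With only the moment assumption, the sharp threshold becomes $4+2/(d-1)$.

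## 1 INTRODUCTION

Much of the statistical theory of overparametrized networks assumes inputs of unit length. The assumption looks harmless for ReLU networks without biases, because their values on the sphere determine their values everywhere. However, the length of an input affects both how informative its label is and how much an error at that input costs.

We study the regression model
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $x_i\in\mathbb R^d$ are i.i.d. from an unknown distribution $P$, and the $\epsilon_i\sim N(0,\sigma^2)$ are independent of each other and of the inputs. The target lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of the NTK. For $P$ uniform on the sphere, Hu et al. (2021) show that $\ell_2$-regularized GD attains the optimal squared $L_2$ error
$$\lambda_*=n^{-d/(2d-1)}.$$
They suggest relaxing the sphere assumption as a way to improve their result.

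We allow the length of an input to vary, possibly with its direction, subject to a bound on its $p$-th moment. Inputs too rare to be sampled can then carry a share
$$\kappa_n=n^{2/p-1}$$
of the second moment. The optimal rates are as follows.

| Inputs | Estimators | Optimal squared error | Order $\lambda_*$ exactly when |
|---|---|---|---|
| uniform directions, norms $\ge1$ | all | $\lambda_*+\kappa_n n^{-1/d}$ | $p\ge p_1$ |
| same | homogeneous | $\lambda_*+\kappa_n(\log n/n)^{1/d}$ | $p>p_1$ |
| same | networks in the NTK regime | $\lambda_*+\kappa_n n^{-2/(dp)}$ | $p\ge p_2$ |
| arbitrary | all, or networks in the NTK regime | $\lambda_*+\kappa_n$ | $p\ge p_3$ |

The thresholds are
$$2<p_1=\frac{2d(2d-1)}{d^2+d-1}<p_2=4-\frac2d<p_3=4+\frac2{d-1}.$$

Our contributions are the following.

- We prove that $p_2$ is the exact limit of the result of Hu et al. (2021) under uniform directions. The lower bound covers every homogeneous estimator that is linear in the labels. For networks, a fixed example extends it, up to logarithms, to tuning that uses the labels and the true function.
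- We determine the minimax rate. It is polynomially faster than the network's rate for every $2<p<p_2$, and a norm-dependent stopping time attains it.
- We show that rescaling the data to the sphere before training loses the rate $\lambda_*$ for every finite $p$.

In particular, kernel ridge regression can be polynomially suboptimal on the unit ball of its own RKHS, in $L_2(P)$, with Gaussian noise and no distribution shift.

## 2 RELATED WORKS

**Neural Tangent Kernel.** Jacot et al. (2018) introduce the NTK, and Du et al. (2019) and Arora et al. (2019) compare finite networks with it. Our comparison lemma adapts their argument and its weight decay version in Hu et al. (2021). Later optimal rates include Yang and Li (2024a) for early stopping and Zhou et al. (2026) for deep networks. Off the sphere, Li et al. (2024) determine the NTK eigenvalue decay under a pointwise tail condition on the density and derive rates from it. Yang and Li (2024b) allow inputs in $\mathbb R^d$ when the target is a function of the normalized input. To our knowledge, no earlier work finds a necessary moment condition or shows that unbounded inputs make the trained network suboptimal.

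**Nonparametric Regression.** For bounded kernels, eigenvalue decay yields the optimal rates of ridge regression and early stopping (Caponnetto and De Vito, 2007; Raskutti et al., 2014). Pathak et al. (2024) give a variational characterization of the minimax risk over an ellipsoid when the design law is known. Ma et al. (2023) study kernel ridge regression under covariate shift. Our lower bounds produce a similar effect within a single distribution.

Linear estimators are classically suboptimal when the loss and the smoothness class have different integrability indices (Nemirovski, 1985; Donoho and Johnstone, 1998). Here both indices equal two. The logarithm in Theorem 5.2 comes from the conflict between global and pointwise risk studied by Brown and Low (1996) and Cai et al. (2007), and its upper bound borrows the multiscale constraints of Nemirovski (1985). For linear regression, Vaškevičius and Zhivotovskiy (2023) show the benefit of predicting with functions outside the model class.

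## 3 PRELIMINARIES

**Notation.** Fix $d\ge2$, $p>2$ and $\sigma>0$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on these. The sample size is always sufficiently large. Write $x=\rho\theta$ with $\rho=\|x\|_2$ and $\theta\in\mathbb S^{d-1}$, and let $U$ be the uniform distribution on the sphere. The norms of $L_2(P)$ and $L_2(U)$ are $\|\cdot\|_P$ and $\|\cdot\|_U$, and $\|\cdot\|_\infty$ is the supremum over the sphere. We write $f(X)=(f(x_i))_{i\le n}$ and $\|f\|_n^2=\|f(X)\|_2^2/n$.

**Input Distributions.** We use the classes
$$\mathcal Q_p=\{P:\mathbb E\rho^p\le2\},\qquad \mathcal P_p=\{P\in\mathcal Q_p:\ \theta\sim U,\ \rho\ge1\}.$$

**Neural Network Setup.** The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r(w_r^\top x)_+ .$$
The signs $a_r$ are uniform on $\{\pm1\}$ and stay fixed. The initial weights are $w_r(0)\sim N(0,\tau^2I_d)$ with $0<\tau\le1$. All these variables are independent.

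**Gradient Descent.** With step size $\eta>0$ and penalty $\mu\ge0$, the update is
$$w_r(k+1)=(1-\eta\mu)w_r(k)+\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n\big(y_i-f_{W(k)}(x_i)\big)\mathbb I\{w_r(k)^\top x_i\ge0\}x_i .$$
A tuning $(\eta,\mu,k)$ with $k\ge1$ is *stable* if $\eta(\mu+n\log n)\le1/2$. It is *admissible* if in addition
$$B^{11}/\sqrt m\le\tau(1-\eta\mu)^k\le B^{-11},\qquad B=n+\eta k. \tag{1}$$
This is our definition of the NTK regime. It is an explicit form of the iteration window in Theorem 5.1 of Hu et al. (2021), and we have not optimized the exponents. The *effective penalty* is
$$\lambda=\frac\mu n+\frac1{n\eta k}.$$
Every order of $\lambda$ between $1/n$ and $1$ is available at polynomial width, either by weight decay with $\eta\mu k\asymp\log n$ or by early stopping with $\mu=0$ and small $\tau$.

**Kernel Regression with NTK.** The NTK is
$$h(x,x')=\frac{x^\top x'\,(\pi-\arccos\theta^\top\theta')}{2\pi}.$$
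Its RKHS $\mathcal N$ consists of functions with $f(x)=\rho f(\theta)$. We always assume $\|f^*\|_{\mathcal N}\le1$. Leaving the sphere does not change the eigenvalue decay.

**Lemma 3.1.** *Uniformly over $P\in\mathcal P_p$, the $j$-th eigenvalue of $h$ in $L_2(P)$ has order $j^{-d/(d-1)}$.*

Let $H=(h(x_i,x_j))_{i,j\le n}$. Kernel GD started at zero gives
$$\hat f_k=h(\cdot,X)\,q(H)\,y,\qquad q(t)=\eta\sum_{j<k}(1-\eta\mu-\eta t)^j .$$

**Lemma 3.2.** *With probability tending to one, uniformly over $P\in\mathcal Q_p$ and $f^*$, all admissible tunings satisfy $\|f_{W(k)}-\hat f_k\|_\infty\le1/n$.*

**Optimal Rates.** An estimator may depend on $n,d,p,\sigma$, but not on $P$ or $f^*$. It is *homogeneous* if $\hat f(tx)=t\hat f(x)$ for $t>0$. This holds for a ReLU network without biases, whatever its depth and however it is trained. It is *linear* if $\hat f=\omega_0+\sum_iy_i\omega_i$, where the functions $\omega_i$ are square integrable on the sphere and depend only on the inputs and on independent randomness.

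We call $r_n$ the *optimal rate* of a family of estimators over a class of distributions if two conditions hold:

- Some member satisfies $\|\hat f-f^*\|_P^2=O_{\mathbb P}(r_n)$ uniformly in $(P,f^*)$.
- For every member and every large $n$, some $(P,f^*)$ gives $\mathbb P(\|\hat f-f^*\|_P^2\ge cr_n)\ge c$.

## 4 PROBLEMS OF $\ell_2$-REGULARIZED GRADIENT DESCENT OFF THE SPHERE

We first bound the error along the regularization path.

**Theorem 4.1.** *For an admissible tuning with $1/n\le\lambda\le1$, uniformly over $P\in\mathcal P_p$ and $f^*$,*
$$\|f_{W(k)}-f^*\|_P^2=O_{\mathbb P}\Big(\lambda+\frac{\lambda^{-(d-1)/d}}n+\kappa_n\lambda^{1/d}\Big).$$
*The choice $\lambda\asymp\min\{\lambda_*,n^{-2/p}\}$ gives the rate $\lambda_*+\kappa_nn^{-2/(dp)}$.*

The first two terms are the bias and variance on the sphere. To understand the third, note that the network smooths over an angle $b=\lambda^{1/d}$. A bump of width $b$ and unit RKHS norm has squared height of order $b$. If rare long inputs point toward it, smoothing it away costs $\kappa_nb$. The sample does not reveal this direction, so a linear homogeneous estimator must smooth less everywhere. The next theorem shows that this trade-off cannot be avoided.

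**Theorem 4.2.** *The optimal rate of linear homogeneous estimators over $\mathcal P_p$ is*
$$\lambda_*+\kappa_nn^{-2/(dp)}=n^{-\frac d{2d-1}}+n^{-1+\frac{2(d-1)}{dp}}.$$
*The same holds for networks with an admissible tuning chosen without the labels. In particular, they attain $\lambda_*$ if and only if $p\ge4-2/d$.*

The lower bound includes ridge regression with any homogeneous kernel and any sample weights computed from the inputs. It does not cover validation, which uses the labels, and its hard instance changes with $n$. The following example removes both limitations.

**Theorem 4.3.** *There exist $P\in\mathcal P_p$ and $f^*$ with $\|f^*\|_{\mathcal N}\le1$, neither depending on $n$, such that with probability tending to one,*
$$\inf_{\eta,\mu,k}\|f_{W(k)}-f^*\|_P^2\ge n^{-1+\frac{2(d-1)}{dp}}(\log n)^{-C}.$$
*The infimum is over all admissible tunings with $k\le n^{\log n}$.*

A natural alternative is to train on $(x_i/\rho_i,\ y_i/\rho_i)$. These data satisfy the sphere assumption, but rescaling discards the fact that long inputs have more informative labels.

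**Proposition 4.4.** *Let $a=2(d-1)/p$. For every linear homogeneous estimator applied to the rescaled data, some $P\in\mathcal P_p$ and $f^*$ give*
$$\mathbb P\Big(\|\hat f-f^*\|_P^2\ge c\,n^{-\frac{d-a}{2d-1-a}}\Big)\ge c .$$
*The same holds for the networks of Theorem 4.2 trained on these data.*

For every finite $p\ge p_2$, training on the raw data is therefore optimal, while training on the rescaled data is polynomially suboptimal.

**Remark 4.5** (Dependence between length and direction). If $P\in\mathcal P_p$ makes $\rho$ and $\theta$ independent, then $\|f\|_P^2\le2\|f\|_U^2$. Lemmas A.2 and A.3 then give the rate $\lambda_*$ for every $p>2$. The difficulty arises when long inputs favor particular directions.

## 5 NORM-DEPENDENT STOPPING AND THE MINIMAX RATE

Extra variance is cheap on long inputs because they are rare. This suggests predicting long inputs from later iterates. Run GD once with $\mu=0$, $\eta\le1/(2n\log n)$ and $(n+1)^{11}/\sqrt m\le\tau\le(n+1)^{-11}$. Define
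$$j(x)=\max\{0,\lfloor\log_2(n\|x\|_2^{-p})\rfloor\},\qquad \lambda(x)=\min\{\lambda_*,2^{j(x)}/n\},$$
and predict with
$$\tilde f(x)=f_{W(k(x))}(x),\qquad k(x)=\lfloor1/(n\eta\lambda(x))\rfloor .$$
Since $\eta k(x)\le1$, all these tunings are admissible.

**Theorem 5.1.** *The optimal rate of all estimators over $\mathcal P_p$ is $\lambda_*+\kappa_nn^{-1/d}$. It is attained by $\tilde f$ when $p\le p_2$, and by the network of Theorem 4.1 when $p\ge p_2$.*

For $p_1\le p<p_2$, the problem is thus no harder than on the sphere, yet no single admissible tuning attains the optimal rate. For example, when $d=2$ and $p=12/5$, the minimax rate is $n^{-2/3}$ and the best network rate is $n^{-7/12}$.

The estimator $\tilde f$ gives up homogeneity. One can give up linearity instead, at an exactly determined cost.

**Theorem 5.2.** *The optimal rate of homogeneous estimators over $\mathcal P_p$ is $\lambda_*+\kappa_n(\log n/n)^{1/d}$. It is attained by an estimator with values in $\mathcal N$.*

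Hence, when $p\le p_1$, no training algorithm makes a ReLU network without biases minimax optimal. This conclusion does not require the NTK regime.

Finally, we keep only the moment assumption.

**Theorem 5.3.** *The optimal rate of all estimators over $\mathcal Q_p$ is $\lambda_*+\kappa_n$. Every admissible tuning with $\lambda\asymp\lambda_*$ attains it. In particular, the rate $\lambda_*$ holds uniformly over $\mathcal Q_p$ if and only if $p\ge4+2/(d-1)$.*

## 6 CONCLUSION AND DISCUSSION

The sphere assumption of Hu et al. (2021) can be replaced by a moment condition, and we have found the sharp condition with and without uniform directions. Below $4-2/d$ moments, one level of regularization cannot serve both typical inputs and rare long ones. Lemma 3.1 shows that eigenvalue decay does not detect this failure.

Our polynomial separation concerns the NTK regime (1). Theorem 5.2 leaves room for a network that learns features to remove all of the gap except a logarithm. Whether GD can do so remains open.

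# Supplementary Materials

## A More notation and auxiliary lemmas

**Spherical harmonics.** Let $T$ be the integral operator of $h$ under $U$. On spherical harmonics of degree $l$, it has eigenvalue $\xi_l\asymp(1+l)^{-d}$ if $l$ is even or $l=1$, and $\xi_l=0$ otherwise (Bietti and Mairal, 2019; Hu et al., 2021, Appendix B). An orthonormal basis of these harmonics has $N_l\asymp(1+l)^{d-2}$ elements, and their squares sum to $N_l$ at every point.

For $0<b\le1$, let $\Pi_b$ project onto degrees at most $1/b$. It is an orthogonal projection in both $L_2(U)$ and $\mathcal N$, and
$$\operatorname{rank}\Pi_b\le Cb^{1-d},\qquad\sum_{l>1/b}\xi_lN_l\le Cb. \tag{2}$$
Define the Hilbert norm $\|f\|_{(b)}^2=b\|f\|_{\mathcal N}^2+b^{1-d}\|f\|_U^2$. Then
$$\|f\|_\infty^2\le C\|f\|_{(b)}^2,\qquad\|f-\Pi_bf\|_{(b)}^2\le Cb\|f\|_{\mathcal N}^2. \tag{3}$$
The first bound follows from (2) by applying Cauchy–Schwarz separately to the low and high degrees. The second uses $\xi_l\le Cb^d$ for $l>1/b$.

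**Bumps.** For $z\in\mathbb S^{d-1}$ and $b\le1/2$, the double cap $A(z,b)=\{\theta:1-(\theta^\top z)^2\le b^2\}$ has mass of order $b^{d-1}$. Fix a smooth function $\phi$ with values in $[0,1]$ that equals one on $[0,1/4]$ and vanishes on $[1,\infty)$. The even function
$$\chi_{z,b}(\theta)=\phi\big((1-(\theta^\top z)^2)/b^2\big)$$
equals one on $A(z,b/2)$ and vanishes outside $A(z,b)$. With $\Delta$ the spherical Laplacian, for each fixed $s\ge1$,
$$\|(1-\Delta)^{s/2}\chi_{z,b}\|_U^2\asymp b^{d-1-2s}. \tag{4}$$
Indeed, differentiation gives the upper bound for integer $s$, and both bounds for $s=0,1$. Log-convexity in $s$ gives the rest. Taking $s=d/2$, we find a constant $c_0>0$ such that
$$g_{z,b}=c_0\sqrt b\,\chi_{z,b}\quad\text{satisfies}\quad\|g_{z,b}\|_{\mathcal N}\le1,\qquad\|g_{z,b}\|_U^2\le Cb^d. \tag{5}$$

**Shells.** Let $J=\lceil\log_2n\rceil$. Partition $\mathbb R^d$ into $S_{-1}=\{\rho^p>n\}$, the sets $S_j=\{n2^{-j-1}<\rho^p\le n2^{-j}\}$ for $0\le j<J$, and $S_J=\{\rho^p\le n2^{-J}\}$. For $P\in\mathcal Q_p$ and $0\le j\le J$,
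$$P(S_j)\le\frac{2^{j+2}}n,\qquad\rho^2\le n\kappa_n2^{-2j/p}\ \text{ on }S_j,\qquad\int_{S_{-1}}\rho^2\,dP\le2\kappa_n. \tag{6}$$

The following three lemmas are proved in Appendix E.

**Lemma A.1.** *Let $P\in\mathcal Q_p$, and fix $\delta\in(0,1)$ and $b_0,\dots,b_J\in(0,1]$. With probability at least $1-\delta$, for all $0\le j\le J$ and $f\in\mathcal N$,*
$$\int_{S_j}f^2dP\le2\|f\,\mathbb I_{S_j}\|_n^2+C_\delta\kappa_n(j+1)2^{-2j/p}\|f\|_{(b_j)}^2 .$$
*If all $b_j$ equal $b$, then on this event*
$$\|f\|_P^2\le2\|f\|_n^2+C_\delta\kappa_n\|f\|_{(b)}^2. \tag{7}$$

**Lemma A.2.** *For $P\in\mathcal P_p$, the following event $\mathcal E_1$ has probability at least $1-1/n$: every $f\in\mathcal N$ satisfies $\|f\|_U^2\le4\|f\|_n^2+n^{-1}\|f\|_{\mathcal N}^2$.*

Let $\mathcal E_0=\{\sum_i\rho_i^2\le n\log n\}$. By Markov's inequality, its probability tends to one uniformly over $\mathcal Q_p$. Define $\hat\Sigma$ on $\mathcal N$ by $\langle f,\hat\Sigma f\rangle_{\mathcal N}=\|f\|_n^2$, and put $G=n\hat\Sigma\,q(n\hat\Sigma)$. Thus $Gf$ is the kernel iterate for the labels $f(X)$. We split the error as
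$$\hat f_k-f^*=u+v,\qquad u=Gf^*-f^*,\qquad v=h(\cdot,X)q(H)\epsilon .$$

**Lemma A.3.** *Let $P\in\mathcal Q_p$, let the tuning be stable, and put $b=\lambda^{1/d}$. The following hold on $\mathcal E_0$.*

*(a) For $0\le t\le\|H\|$, we have $(t+n\lambda)^{-1}\le q(t)\le2(t+n\lambda)^{-1}$ and $tq(t)\le1$. Hence $0\preceq I-G\preceq\lambda(\hat\Sigma+\lambda)^{-1}$ and $\|u\|_n^2+\lambda\|u\|_{\mathcal N}^2\le\lambda$.*

*(b) If $\lambda\le1$, then $\|v\|_n^2+\lambda\|v\|_{\mathcal N}^2=O_{\mathbb P}(b^{1-d}/n)$.*

*(c) If $1/n\le\lambda\le1$ and $\mathcal E_1$ holds, then $\|u\|_{(b)}^2\le4b$ and $\sup_\theta\mathbb E_\epsilon v(\theta)^2\le Cb^{1-d}/n$.*

## B Proofs of the lemmas in Section 3

### B.1 Proof of Lemma 3.1

The eigenvalues are those of the quadratic form $\|f\|_P^2$ on $\mathcal N$. It dominates $\|f\|_U^2$, which gives the lower bound. By (2), its trace on the range of $I-\Pi_b$ is at most $Cb\,\mathbb E\rho^2\le Cb$. For large $j$, choose $b\asymp j^{-1/(d-1)}$ with $\operatorname{rank}\Pi_b\le j/2$. The $j$-th eigenvalue is then at most $Cb/j$. The total trace bounds the finitely many remaining eigenvalues. ∎

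### B.2 Proof of Lemma 3.2

If an admissible tuning exists, then $m\ge B^{44}\ge n^{44}$. With probability tending to one, $\mathcal E_0$ holds, $\|y\|_2\le n$, and the initialization has three properties:

- $\|f_{W(0)}\|_\infty\le\tau n^{1/4}$.
- The empirical NTK is within $m^{-1/4}$ of $h$, uniformly on the sphere.
- For all $\theta$ and $t>0$, the fraction of neurons with $|w_r(0)^\top\theta|\le\tau t$ is at most $t+m^{-1/4}$.

The first follows from the Rademacher contraction bound $\mathbb E\|f_{W(0)}\|_\infty\le2\tau\sqrt d$. The other two follow because intersections of two halfspaces form a VC class, whose expected uniform deviation is $O(m^{-1/2})$. None of these events depends on the tuning.

Put $\beta_j=(1-\eta\mu)^j$ and $D_j=f_{W(j)}-\hat f_j$. We show by induction that $\|y-f_{W(j)}(X)\|_2\le3n$ for $j\le k$. This holds at $j=0$.

Suppose it holds up to $j<k$. Summing the updates gives
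$$\|w_r(i)-\beta_iw_r(0)\|_2\le3B^3/\sqrt m\qquad(i\le j+1).$$
Integrating along the segment from $(1-\eta\mu)W(j)$ to $W(j+1)$ gives
$$f_{W(j+1)}(\theta)=(1-\eta\mu)f_{W(j)}(\theta)+\eta\sum_i\rho_ih_j(\theta,\theta_i)\big(y_i-f_{W(j)}(x_i)\big).$$
Here $h_j(\theta,\theta')=m^{-1}\theta^\top\theta'\sum_r\bar I_r(\theta)\,\mathbb I\{w_r(j)^\top\theta'\ge0\}$, and $\bar I_r(\theta)$ is the average activation indicator along the segment.

By (1), an indicator at $\theta$ can differ from its initial value only if $|w_r(0)^\top\theta|\le3\tau B^{-8}$. Therefore $|h_j-h|\le9B^{-8}$ on the sphere, and
$$D_{j+1}=(1-\eta\mu)D_j-\eta h(\cdot,X)D_j(X)+\eta E_j,\qquad\|E_j\|_\infty\le27B^{-6},$$
with $E_j$ homogeneous. Stability gives $0\preceq(1-\eta\mu)I-\eta H\preceq(1-\eta\mu)I$, so
$$\|D_{j+1}(X)\|_2\le\beta_{j+1}\tau n+27B^{-4}.$$
Lemma A.3(a) gives $\|y-\hat f_{j+1}(X)\|_2\le\|y\|_2\le n$, which closes the induction.

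Finally, $\|h(\theta,X)\|_2\le B$ and $\beta_{k-1}\le2\beta_k$. Summing the recursion on the sphere gives
$$\|D_k\|_\infty\le3\beta_k\tau B^3+54B^{-2}\le57B^{-2}\le1/n.\qquad∎$$

For homogeneous $f$ we have $\|f\|_P^2\le2\|f\|_\infty^2$. All our rates are much larger than $n^{-2}$, so from now on we may replace networks by their kernel iterates.

## C Proofs of main theorems in Section 4

### C.1 Proof of Theorem 4.1

Let $b=\lambda^{1/d}$. By (7) and parts (a) and (c) of Lemma A.3, $\|u\|_P^2=O_{\mathbb P}(\lambda+\kappa_nb)$. On $\mathcal E_0\cap\mathcal E_1$, part (c) also gives $\mathbb E_\epsilon\|v\|_P^2\le Cb^{1-d}\mathbb E\rho^2/n$. Markov's inequality proves the bound. The stated rate follows by substitution. ∎

### C.2 Two facts used in the lower bounds

**The sphere bound.** Since $U\in\mathcal P_p$, the known lower bound $\lambda_*$ applies to every family and class considered here. To recall its proof, take $D\asymp n\lambda_*$ orthonormal harmonics of even degree at most $\lambda_*^{-1/d}$, with coefficients $\pm c/\sqrt n$. For small $c$, these functions lie in the unit ball of $\mathcal N$. The Varshamov–Gilbert bound and Fano's inequality give squared error of order $D/n$ with probability bounded away from zero (Tsybakov, 2009, Chapter 2).

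**Hiding long inputs.** Set $\alpha=1/10$, let $n^{-1/d}\lesssim b\le1/2$, and write $A=A(z,b/2)$. Draw $\theta\sim U$. If $\theta\in A$, set $\rho=n^{1/p}$ with probability $\alpha/(nU(A))$, which is less than one. In all other cases set $\rho=1$.

The resulting law $P$ belongs to $\mathcal P_p$. A sample from it can be coupled to equal a sample from $U$ with probability at least $1-\alpha$. For any estimator, let
$$L_z=\operatorname{avg}_{\theta\in A}\ n^{-1/p}\hat f(n^{1/p}\theta),$$
with $L_z=\infty$ if the integral does not exist. Jensen's inequality gives
$$\|\hat f-f^*\|_P^2\ge\alpha\kappa_n(L_z-\operatorname{avg}_Af^*)^2 .$$

Let $\mathbb P_f$ be the law of the data under design $U$ and target $f$. Suppose that an estimator satisfies
$$\mathbb P(\|\hat f-f^*\|_P^2>r)\le\alpha\quad\text{for all }P\in\mathcal P_p\text{ and }\|f^*\|_{\mathcal N}\le1. \tag{8}$$
Then, for all $z$ and all $f$ in the unit ball,
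$$\mathbb P_f(\|\hat f-f\|_U^2>r)\le\alpha,\qquad\mathbb P_f\Big((L_z-\operatorname{avg}_Af)^2>\frac r{\alpha\kappa_n}\Big)\le2\alpha. \tag{9}$$
If $\hat f$ is homogeneous, then $L_z=\operatorname{avg}_A\hat f$. Jensen's inequality and rotation invariance then give
$$\int L_z^2\,dU(z)\le\|\hat f\|_U^2. \tag{10}$$

### C.3 Proof of Theorem 4.2

The upper bound is Theorem 4.1. For the lower bound, suppose that a linear homogeneous estimator satisfies (8), and fix $b$ as in C.2. We first use the zero target to show that its weights are small, and then show that small weights cannot reproduce a bump.

Under design $U$, write $L_z=w_0+w^\top y$ and $L_z^0=w_0+w^\top\epsilon$. By (9), (10) and Markov's inequality in $z$, some $z$ satisfies
$$\mathbb P\big((L_z^0)^2>r/\alpha\big)\le2\alpha. \tag{11}$$
Given $(w_0,w)$, the variable $L_z^0$ is Gaussian with variance $\sigma^2\|w\|_2^2$. If this variance exceeds $4r/\alpha$, the event in (11) has conditional probability at least $1/2$. Hence
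$$\mathbb P(\|w\|_2^2>Cr)\le4\alpha. \tag{12}$$
For $g=g_{z,b}$, (5) and Markov's inequality give
$$\mathbb P\Big(\sum_ig(\theta_i)^2>Cnb^d\Big)\le\alpha. \tag{13}$$

With target $g$, we have $L_z=L_z^0+w^\top g(X)$ and $\operatorname{avg}_Ag=c_0\sqrt b$. The exceptional events in (11)–(13) and in the second part of (9) have total probability at most $9\alpha<1$. Outside them,
$$c_0\sqrt b\le\sqrt{r/(\alpha\kappa_n)}+\sqrt{r/\alpha}+C\sqrt{rnb^d}.$$
Choose $b=n^{-2/(dp)}$, so that $nb^d=1/\kappa_n$. Then $r\ge c\kappa_nb$. Together with the sphere bound, this proves the theorem. ∎

### C.4 Proof of Theorem 4.3

We hide a different feature of the target at each sample size. A large effective penalty misses that feature, and a small one fits too much noise.

**Construction.** Fix a large constant $j_0$. For $j\ge j_0$, put
$$z_j=(\cos(1/j),\sin(1/j),0,\dots,0),\qquad b_j=2^{-2j/(dp)},\qquad A_j=A(z_j,b_j).$$
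Every other $A_i$ is at distance at least $cj^{-2}$ from $A_j$.

Draw $\theta\sim U$. If $\theta\in A_j$, set $\rho=R_j:=(2^j/j^2)^{1/p}$ with probability $2^{-j}/U(A_j)\le1$. In all other cases set $\rho=1$. Since $\mathbb E\rho^p\le1+\sum_{j\ge j_0}j^{-2}$, this defines $P\in\mathcal P_p$.

Let $\varphi_j=(1-\Delta)^d\chi_{z_j,b_j}$ and $\psi_j=T\varphi_j/\|T\varphi_j\|_{\mathcal N}$. By (4) with $s=3d/2$ and $s=d$,
$$\|T\varphi_j\|_{\mathcal N}^2\asymp b_j^{-2d-1},\qquad\|\psi_j\|_U^2\le Cb_j^d .$$
The function $\varphi_j$ is supported on $A_j$ and bounded by $Cb_j^{-2d}$. Since $\langle e,T\varphi_j\rangle_{\mathcal N}=\int e\varphi_j\,dU$, every $e\in\mathcal N$ satisfies
$$\operatorname{avg}_{A_j}e^2\ge cb_j\langle e,\psi_j\rangle_{\mathcal N}^2. \tag{14}$$
The formula for $h$ gives $|(1-\Delta)^dh(\theta,\theta')|\le C(1-(\theta^\top\theta')^2)^{-2d}$ for $\theta'\ne\pm\theta$. Integrating by parts, we obtain on every $A_i$ with $i\ne j$ that
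$$|\psi_j|\le Cb_j^{d+1/2}\,b_j^{d-1}\,j^{8d}\le Cb_j^{d/2}. \tag{15}$$

We choose the target by the sign argument of Bang (1951). By compactness, some signs $s_j$ maximize the RKHS norm of $f^*=\sum_js_jj^{-2}\psi_j$. This norm is at most one. Flipping $s_j$ cannot increase it, so
$$|\langle f^*,\psi_j\rangle_{\mathcal N}|\ge j^{-2}\quad\text{for all }j\ge j_0. \tag{16}$$

**A typical sample.** Given $n$, let $j=\lceil\log_2(n\log n)\rceil$, $b=b_j$ and $\psi=\psi_j$. With probability at least $1-1/\log n$, no sample has both $\theta_i\in A_j$ and $\rho_i=R_j$. By (15) and the bound on $\|\psi\|_U$, the integral of $\psi^2$ over the rest of $P$ is at most $Cb^d$. So, with probability tending to one,
$$\|\psi(X)\|_2^2\le nb^d\log n .$$
Condition on inputs satisfying this bound, $\mathcal E_0$ and $\mathcal E_1$. Put $\lambda_0=b^d\log^6n$, and note that $n^{-2/p}\le\lambda_0\le n^{-c}$. Fix a stable tuning.

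**Case 1: $\lambda\ge\lambda_0$.** We have $\langle\hat f_k,\psi\rangle_{\mathcal N}=\psi(X)^\top q(H)y$. By Lemma A.3(a),
$$\|q(H)f^*(X)\|_2^2\le\sup_{0\le t\le\|H\|}tq(t)^2\le\frac1{n\lambda_0}.$$
The noise contribution is Gaussian with standard deviation at most $2\sigma\|\psi(X)\|_2/(n\lambda_0)$. Except with probability $2e^{-n\lambda_0/2}$, it follows that
$$|\langle\hat f_k,\psi\rangle_{\mathcal N}|\le\frac{C\|\psi(X)\|_2}{\sqrt{n\lambda_0}}\le C(\log n)^{-5/2}\le\frac1{2j^2}.$$
Then (14) and (16) give
$$\|\hat f_k-f^*\|_P^2\ge c\,2^{-j}R_j^2\,b\,j^{-4}\ge\kappa_nn^{-2/(dp)}(\log n)^{-C}.$$

**Case 2: $\lambda<\lambda_0$.** Let $V$ be spanned by the harmonics of even degree in $[L,2L]$, where $L=c\lambda_0^{-1/d}$. Choose $c$ so that their eigenvalues are at least $8\lambda_0$. The dimension of $V$ is $D\asymp\lambda_0^{-(d-1)/d}$.

On $\mathcal E_1$ we have $T+\lambda_0\preceq4(\hat\Sigma+\lambda_0)$ as operators on $\mathcal N$. Hence
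$$I-G\preceq\lambda_0(\hat\Sigma+\lambda_0)^{-1}\preceq4\lambda_0(T+\lambda_0)^{-1}.$$
So $\langle f,Gf\rangle_{\mathcal N}\ge\|f\|_{\mathcal N}^2/2$ for $f\in V$. The eigenvalues of $T$ on $V$ are comparable, and projecting $Gf$ onto $V$ therefore gives $\|Gf\|_U\ge c\|f\|_U$.

On $(V,\|\cdot\|_U)$, the form $\|f(X)\|_2^2$ has trace $D\sum_i\rho_i^2\le Dn\log n$. It is thus at most $2n\log n\,\|f\|_U^2$ on a subspace of dimension at least $D/2$.

The map $y\mapsto\hat f_k\in L_2(U)$ sends $f(X)$ to $Gf$. It consequently has at least $D/2$ singular values of size at least $c/\sqrt{n\log n}$. A noncentral chi-square variable stochastically dominates a central one, so except with probability $e^{-cD}$,
$$\|\hat f_k-f^*\|_P^2\ge\|\hat f_k-f^*\|_U^2\ge\frac{cD}{n\log n}\ge\kappa_nn^{-2/(dp)}(\log n)^{-C}.$$

**All tunings.** For each $k\le n^{\log n}$, take an $n^{-4}k^{-2}$-net of the stable pairs $(\eta,\eta\mu)$, which form a convex subset of $[0,1]^2$. On the spectrum of $H$, the filter $q$ is $3k^2$-Lipschitz in this pair. When $\|y\|_2\le n$, moving to the net changes $\hat f_k$ by at most $3n^{-2}$ in supremum norm.

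The nets have $\exp(O(\log^2n))$ points in total, and each fails with probability at most $\exp(-n^c)$. A union bound and Lemma 3.2 complete the proof. ∎

### C.5 Proof of Proposition 4.4

Assume (8) and take $b=n^{-1/(2d-1-a)}$. The weights now depend on the inputs only through their directions. So for a suitable $z$, the bounds (11)–(13) hold under every $P\in\mathcal P_p$.

Choose $P$ with $\rho=U(A)^{-1/p}$ on $A=A(z,b/2)$ and $\rho=1$ elsewhere. It belongs to $\mathcal P_p$. With target $g=g_{z,b}$,
$$L_z=L_z^0+\sum_iw_ig(\theta_i)+\sum_iw_i(\rho_i^{-1}-1)\epsilon_i .$$
The square of the last sum exceeds $\sigma^2\|w\|_2^2/\alpha$ with probability at most $\alpha$. Also,
$$\|\hat f-g\|_P^2\ge U(A)^{1-2/p}(L_z-c_0\sqrt b)^2,\qquad U(A)^{1-2/p}\asymp b^{d-1-a}.$$
Including (8), the exceptional probabilities again sum to at most $9\alpha$. Hence $b\le Cr(b^{-(d-1-a)}+nb^d)$. The two terms in parentheses are equal, so $r\ge cb^{d-a}$. ∎

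## D Proofs of main theorems in Section 5

For $p\ge p_2$, the upper bounds in Theorems 5.1 and 5.2 follow from Theorem 4.1. In proving them we therefore assume $p\le p_2$. Since $p_2<2d$,
$$\sum_{j\ge0}(j+1)2^{-2j/p}\,2^{j/d}<\infty. \tag{17}$$

### D.1 Proof of Theorem 5.1

**Lower bound.** Assume (8). For $g=g_{z,b}$, (5) gives
$$\mathrm{KL}(\mathbb P_g,\mathbb P_0)=\frac{n\|g\|_U^2}{2\sigma^2}\le C_1nb^d. \tag{18}$$
Choose $b$ with $C_1nb^d=1/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. If $r<\alpha\kappa_nc_0^2b/4$, then (9) shows that the test $L_z>c_0\sqrt b/2$ has total error at most $4\alpha<1/2$. Hence $r\gtrsim\kappa_nn^{-1/d}$. The sphere bound supplies the term $\lambda_*$.

**Upper bound.** On $S_j$ with $j\ge0$, the estimator uses one iterate, with effective penalty $\lambda_j\asymp\min\{\lambda_*,2^j/n\}$ and $\lambda_j\ge1/n$. Write its error as $u_j+v_j$, and put $b_j=\lambda_j^{1/d}\le C(2^j/n)^{1/d}$. Let $j_*$ be the first index with $2^j/n\ge\lambda_*$. All shells with $j\ge j_*$ use the same iterate, so Lemma A.3(a) gives
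$$\sum_{j\ge0}\|u_j\mathbb I_{S_j}\|_n^2\le\sum_{j\le j_*}\lambda_j\le C\lambda_* .$$
Lemmas A.1 and A.3(c), together with (17), now give
$$\sum_{j\ge0}\int_{S_j}u_j^2\,dP=O_{\mathbb P}(\lambda_*+\kappa_nn^{-1/d}).$$
For $0\le j<j_*$, (6) and Lemma A.3(c) give
$$\mathbb E_\epsilon\int_{S_j}v_j^2\,dP\le C\kappa_n2^{-2j/p}\,\frac{2^jb_j^{1-d}}n\le C\kappa_n2^{-2j/p}b_j .$$
These terms sum to at most $C\kappa_nn^{-1/d}$. The shells with $j\ge j_*$ contribute total variance at most $C\lambda_*^{-(d-1)/d}/n=C\lambda_*$.

Finally, $S_{-1}$ uses the same iterate as $S_0$. By (3), (6) and Lemma A.3(c), its contribution has conditional expectation at most $C\kappa_n(b_0+b_0^{1-d}/n)\le C\kappa_nn^{-1/d}$. ∎

### D.2 Proof of Theorem 5.2

**Lower bound.** Let $\gamma=\frac12\min\{1-2/p,\,1-1/d\}$, and choose $b$ with $C_1nb^d=(\gamma/4)\log n$. Suppose that a homogeneous estimator satisfies (8) with $r<\alpha\kappa_nc_0^2b/4$.

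Put $r'=2r+2\|g_{z,b}\|_U^2$, which does not depend on $z$, and define
$$F_z=\{L_z>c_0\sqrt b/2,\ \|\hat f\|_U^2\le r'\}.$$
By (9), $\mathbb P_{g_{z,b}}(F_z)\ge1-3\alpha\ge1/2$ for every $z$. By (10),
$$\int\mathbb P_0(F_z)\,dU(z)\le\frac{4r'}{c_0^2b}\le C(\kappa_n+b^{d-1})\le n^{-\gamma}.$$
Choose $z$ with $\mathbb P_0(F_z)\le n^{-\gamma}$. The data processing inequality gives
$$\mathrm{KL}(\mathbb P_{g_{z,b}},\mathbb P_0)\ge(\gamma/2)\log n-\log2,$$
which contradicts (18). Hence $r\gtrsim\kappa_n(\log n/n)^{1/d}$. The sphere bound again supplies $\lambda_*$.

**The estimator.** Put $b_j=(2^j\log n/n)^{1/d}$ for $0\le j\le J$. Whenever $b_j\le1$, let $K_j$ be the integral kernel of $\Pi_{b_j}$, and set
$$\tilde g_j(\theta)=\frac1n\sum_i\frac{y_i}{\rho_i}K_j(\theta,\theta_i).$$
Let $\mathcal F$ consist of all $f$ with $\|f\|_{\mathcal N}\le1$ and
$$\|\Pi_{b_j}f-\tilde g_j\|_\infty^2\le C_22^{-j}b_j\quad\text{whenever }b_j\le1 .$$
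This set is convex and weakly compact. Take a stable kernel iterate $\hat f_k$ with $\lambda\asymp\lambda_*$. Our estimator $\bar f$ minimizes $\|f-\hat f_k\|_n$ over $\mathcal F$, with ties broken by the smallest RKHS norm. It is zero if $\mathcal F$ is empty.

**Feasibility of $f^*$.** Let $D_j=\operatorname{rank}\Pi_{b_j}$. Then $|K_j|\le D_j$ and $\|K_j(\theta,\cdot)\|_U^2=D_j$. Each summand of $\tilde g_j(\theta)$ has mean $\Pi_{b_j}f^*(\theta)$ and $s$-th absolute moment at most $s!\,C^sD_j^{s-1}$ for $s\ge2$. Moreover,
$$D_j\log n/n\le C2^{-j}b_j\le C .$$
For large $C_2$, Bernstein's inequality bounds the squared deviation at a fixed $\theta$ by $C_22^{-j}b_j/4$, except with probability $n^{-d-1}$.

The deviation is a spherical polynomial of degree at most $n$. Its derivative along any great circle is at most $n$ times its supremum, so the supremum is at most twice the maximum over a $1/(2n)$-net. Such a net has $O(n^{d-1})$ points. A union bound gives $f^*\in\mathcal F$ with probability tending to one.

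**The error.** On this event, $e=\bar f-f^*$ satisfies $\|e\|_{\mathcal N}\le2$. Lemma A.3 gives
$$\|e\|_n^2\le4\|\hat f_k-f^*\|_n^2=O_{\mathbb P}(\lambda_*).$$
Use Lemma A.1 with the scales $\min\{b_j,1\}$. If $b_j\le1$, split $e=e'+e''$ with $e'=\Pi_{b_j}e$. The constraints and (3) give
$$\|e'\|_\infty^2\le C2^{-j}b_j,\qquad\|e''\|_{(b_j)}^2\le Cb_j .$$
Let $n_j$ be the number of samples in $S_j$. Apply Lemma A.1 to $e''$, use $(e'')^2\le2e^2+2(e')^2$ at the sample points, and bound the terms in $e'$ by (6). This yields
$$\int_{S_j}e^2dP\le8\|e\,\mathbb I_{S_j}\|_n^2+C_\delta\kappa_n2^{-2j/p}b_j\,(j+1+2^{-j}n_j).$$
If $b_j>1$, the same bound follows directly from Lemma A.1, since $\|e\|_{(1)}^2\le C$. The split at $j=0$ also gives $\|e\|_\infty^2\le Cb_0$, so $S_{-1}$ contributes at most $C\kappa_nb_0$.

Since $\mathbb E\,2^{-j}n_j\le4$, summation, (17) and Markov's inequality give $\|e\|_P^2=O_{\mathbb P}(\lambda_*+\kappa_nb_0)$. ∎

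### D.3 Proof of Theorem 5.3

For $\lambda\asymp\lambda_*$, parts (a) and (b) of Lemma A.3 give $\|\hat f_k-f^*\|_n^2=O_{\mathbb P}(\lambda_*)$ and $\|\hat f_k-f^*\|_{\mathcal N}=O_{\mathbb P}(1)$. Inequality (7) with $b=1$ proves the upper bound.

For the lower bound, let $z,z'$ be orthogonal unit vectors. Let $P$ put mass $\alpha/n$ at $n^{1/p}z$ and the remaining mass at $z'$. The targets $\pm c\,z^\top x$ lie in the unit ball of $\mathcal N$, and their squared $L_2(P)$ distance is $4c^2\alpha\kappa_n$. With probability at least $1-\alpha$, all inputs equal $z'$ and the two targets generate the same data. For one of them, the error is therefore at least $c^2\alpha\kappa_n$ with probability at least $(1-\alpha)/2$. The sphere bound completes the proof. ∎

## E Proofs of the lemmas in Appendix A

### E.1 A sampling inequality

Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space, with $\|Z\|^2\le K$ and $\mathbb P(Z\ne0)\le N/n$ for some $N\ge1$. We claim that with probability at least $1-\delta$, for all $f$,
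$$\mathbb E\langle f,Z\rangle^2\le\frac2n\sum_i\langle f,Z_i\rangle^2+\frac{18K\log(8N/\delta)}n\|f\|^2. \tag{19}$$

This is a standard consequence of the following result (Tropp, 2015, Theorem 7.7.1). Let $Y_i$ be independent centered symmetric matrices with $Y_i\preceq RI$ and $\sum_i\mathbb EY_i^2\preceq V$. Then, for $t\ge\sqrt{\|V\|}+R/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).$$

In finite dimension, put $s=18\log(8N/\delta)$, $\Sigma=\mathbb EZZ^\top$ and $M=(\Sigma+Ks/n)^{-1/2}$. Let $Y_i=M(\Sigma-Z_iZ_i^\top)M/n$. We may take $R=1/s$ and $V=(M\Sigma M+ee^\top)/s$ for any unit vector $e$.

Since $\operatorname{tr}\Sigma\le KN/n$, we have $1/s\le\|V\|\le2/s$ and $\operatorname{tr}V/\|V\|\le2N$. At $t=1/2$, the failure probability is at most $8Ne^{-s/18}=\delta$. Outside that event,
$$\Sigma-\frac1n\sum_iZ_iZ_i^\top\preceq\frac12\Big(\Sigma+\frac{Ks}n\Big),$$
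which is (19). In infinite dimension, apply this on increasing finite-dimensional subspaces with dense union. The corresponding events decrease, so the probability bound passes to the limit.

### E.2 Proof of Lemma A.1

Apply (19) in $(\mathcal N,\|\cdot\|_{(b_j)})$ with $\langle f,Z\rangle=f(x)\mathbb I_{S_j}(x)$ and failure probability $\delta2^{-j-1}$. By (3) and (6), we may take $K=Cn\kappa_n2^{-2j/p}$ and $N=2^{j+2}$. A union bound proves the first claim. For (7), sum over $j$ and add $\int_{S_{-1}}f^2dP\le2\kappa_n\|f\|_\infty^2\le C\kappa_n\|f\|_{(b)}^2$. ∎

### E.3 Proof of Lemma A.2

Apply (19) with $b=n^{-1/d}$, the norm $\|\cdot\|_{(b)}$, $\langle f,Z\rangle=f(\theta)$, $N=n$ and $\delta=1/n$. Since $\rho_i\ge1$,
$$\|f\|_U^2\le2\|f\|_n^2+Cn^{-1/d}\log n\,\big(\|f\|_U^2+n^{-1}\|f\|_{\mathcal N}^2\big).$$
For large $n$ the last coefficient is at most $1/2$, and rearranging proves the claim. ∎

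### E.4 Proof of Lemma A.3

(a) On $\mathcal E_0$ we have $\|H\|\le\operatorname{tr}H\le n\log n$, so $s=\eta(\mu+t)$ lies in $[0,1]$. The bounds on $q(t)=(1-(1-s)^k)/(\mu+t)$ follow from
$$\frac{ks}{1+ks}\le1-(1-s)^k\le\min\{1,ks\}\le\frac{2ks}{1+ks},$$
and by continuity when $\mu+t=0$. They imply $0\le1-tq(t)\le n\lambda/(t+n\lambda)$. The remaining claims follow by spectral calculus.

(b) Given the inputs, the covariance operator of $v$ is
$$\sigma^2n\hat\Sigma\,q(n\hat\Sigma)^2\preceq\frac{4\sigma^2}n\hat\Sigma(\hat\Sigma+\lambda)^{-2}. \tag{20}$$
Thus $\mathbb E_\epsilon(\|v\|_n^2+\lambda\|v\|_{\mathcal N}^2)\le(4\sigma^2/n)\operatorname{tr}[\hat\Sigma(\hat\Sigma+\lambda)^{-1}]$. Splitting the trace along $\Pi_b$ and using (2) gives
$$\operatorname{tr}[\hat\Sigma(\hat\Sigma+\lambda)^{-1}]\le Cb^{1-d}+\frac{Cb}{n\lambda}\sum_i\rho_i^2 .$$
The right side has expectation at most $Cb^{1-d}$.

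(c) On $\mathcal E_1$, every $f\in\mathcal N$ satisfies
$$\|f\|_{(b)}^2=b^{1-d}\big(\|f\|_U^2+\lambda\|f\|_{\mathcal N}^2\big)\le4b^{1-d}\big(\|f\|_n^2+\lambda\|f\|_{\mathcal N}^2\big).$$
With (a), this gives $\|u\|_{(b)}^2\le4b$. With (3) and (20), it gives
$$\mathbb E_\epsilon v(\theta)^2\le\frac{4\sigma^2}n\sup\big\{f(\theta)^2:\|f\|_n^2+\lambda\|f\|_{\mathcal N}^2\le1\big\}\le\frac{Cb^{1-d}}n.\qquad∎$$
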